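# Causal Structure Identification from Data-Streams without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal links of a network of dynamical agents are inferred by comparing the past of one data-stream with the future of another. This presupposes a common clock. If packets carry no time-stamps and are dropped without notice, the clock is lost and the streams drift apart without bound. In this article, we show that causal structure can still be identified from a single record, with every stream corrupt and with unknown drop rates arbitrarily close to one. The theory covers finite-alphabet nonlinear networks with feedback and unknown finite memory. If each node has at most two parents, the dynamics are recovered up to constant time shifts of the streams, and no estimator can resolve these shifts. On any directed graph, for almost all dynamics in which agents depend on their own last value, the graph is recovered exactly. The number two is sharp. A parity interaction of strength $\varepsilon$ needs a record of length $\Theta(\varepsilon^{-4})$ with one parent and $\exp\Theta(\varepsilon^{-2})$ with two, while with three parents and small $\varepsilon$ no length suffices.

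## I. Introduction

In sensor networks, power systems and biological recordings, the pathways of influence between agents must often be learned from passive observation. Granger causality and directed information do so by asking whether earlier values of one stream help to predict later values of another. They require knowing which samples are simultaneous.

That knowledge is easily lost. If a receiver simply lists the packets that arrive, each dropped packet displaces all later ones. After $t$ steps two streams are misaligned by an unknown amount of order $\sqrt t$, even when their average rates are known. We ask what can then be learned about the network.

### A. Related Work

For ideal data-streams, Quinn, Kiyavash and Coleman [2] showed that directed information determines the graph of a strictly causal nonlinear network.

Subramanian, Lamperski and Salapaka [1] located the spurious links that this method produces under noise, random delays and packet drops; see [3] for linear networks. They left open how to remove these links and how much data is needed. Exact recovery was obtained in [4] for bi-directional linear trees whose corrupt nodes are at least three hops from each other and from the leaves. In the delay and drop models of these works, timing errors do not accumulate. Constant offsets between Hawkes processes are treated in [5], and [6] combines Granger causality with dynamic time warping. We know of no earlier consistency theorem for network identification under accumulating loss of synchronization.

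Block statistics have been used to compare strings with deletions in phylogenetics [7] and trace reconstruction [8]. The closest result is that of Jeong and Pernice [9]. They distinguish a random subsequence of a uniform string from an independent string, with exponentially small error, at every deletion rate. This concerns two strings with a known joint law.

The analogy between alignment and directed polymers goes back to [10]. For a drifting walk hidden in an independent scenery, Berger and Peres [11] found a detection transition between dimensions three and four; see also [12]. Our Theorem 5 adapts their arguments. The quadratic statistic in Appendix A follows an idea of Lacoin [13]. We also borrow maximum mutual information decoding [14] and the generating functions of trace reconstruction [15].

### B. Our Contribution

We answer both questions of [1] for packet drops without time-stamps: how to recover the structure, and, for parity interactions, how much data is needed.

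1. A single estimator recovers every network with at most two parents per node, up to time shifts of its streams (Theorem 1). It knows neither the dynamics, their memory, nor the drop rates. No faithfulness is assumed, and the shifts cannot be resolved (Proposition 1).
2. For any number of parents, the same estimator returns the exact directed graph of a faithful or generic network with self-memory (Theorem 2).
3. We determine the record length needed to detect a parity interaction. With three parents it can be infinite (Theorem 5).

The main tool is a test that resynchronizes two or three dependent streams without a model, even if they are pairwise independent (Theorem 3).

### C. Paper Organization

Section II gives the generative model and Section III the corruption model. Section IV states the identification results and constructs the synchronization test. Section V builds the estimator and studies the record length. Section VI concludes.

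## II. Preliminaries

### A. Notations

We write $y_S=(y_i)_{i\in S}$. For an integer vector $t$, $|t|$ is its $\ell^1$ norm and $\operatorname{diam}t=\max t_i-\min t_i$. The joint cumulant is
$$\kappa(X_1,\dots,X_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{i\in B}X_i,$$
where $\pi$ ranges over partitions of $\{1,\dots,r\}$.

Positive constants $c,C$ may depend on the network and the drop rates. A quantity is *negligible* if it is $O(T^{-K})$ for every $K$, where $T$ is the horizon. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### B. Generative Model

Let $V=\{1,\dots,N\}$, and let $\mathcal A$ be a finite alphabet with at least two letters. A *network* is a stationary process $y=(y_i)_{i\in V}$ with
$$P\big(y[t]\mid y[t-1],y[t-2],\dots\big)=\prod_{i\in V}K_i\big(y_i[t]\mid y[t-1],\dots,y[t-m]\big)\tag{1}$$
for some finite order $m$ and strictly positive kernels $K_i$ on $\mathcal A$. The kernels determine the law of $y$. This is the strictly causal model of [1] in the finite-alphabet Markov setting used there for estimation.

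### C. Graphical Representation

The *generative graph* $G$ has an edge $i\to j$, for $i\ne j$, if $K_j$ depends on the past of $y_i$. Then $i$ is a *parent* of $j$. The *dynamic Bayesian network* (DBN) has an arc $y_i[t-l]\to y_j[t]$ if $K_j$ depends on that argument, where $i=j$ is allowed. A *component* is a weakly connected component of $G$.

**Definition 1 (Coupled Set).** A set $S\subset V$ is *coupled* if it has no partition into nonempty sets $A,B$ with $y_A$ independent of $y_B$.

**Definition 2 (Linked Network).** A network is *linked* if the endpoints of every edge are joined by a sequence of coupled sets of size two or three, in which consecutive sets intersect.

**Lemma 1.** *The components are mutually independent, and each is coupled. A network with at most two parents per node is linked.*

*Proof.* Independence follows from uniqueness of the stationary law. Let $S$ consist of $j$ and its parents. Suppose $S$ splits into independent parts $A\ni j$ and $B\neq\emptyset$. Since every finite past has positive probability, $K_j$ does not depend on $y_B$, a contradiction. So $S$ is coupled, which proves the last claim. A union of two intersecting coupled sets is coupled, since any bipartition splits one of them. Hence components are coupled. ∎

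### D. Probability Background

The vector of the last $m$ values of $y$ is a finite Markov chain whose $m$-step transition matrix is positive. We use the following standard consequences, for some $\rho<1$.

**F1)** If events $A,B$ depend on times $\le t$ and $\ge t+g$ respectively, with $g\ge1$, then $P(A\cap B)/(P(A)P(B))$ lies in $[C^{-1},C]$ and within $C\rho^g$ of $1$.

**F2)** Let $|F_i|\le1$ depend on a time interval of length $x_i$ containing $t_i$, for $i\le r\le\max(N,6)$. Then
$$|\kappa(F_1,\dots,F_r)|\le C\rho^{\operatorname{diam}t-|x|}.$$
This follows by applying F1 across the largest gap and enlarging $\rho$.

**F3)** If changing $y[t]$ changes $F$ by at most $c_t$, then $\mathbb Ee^{F-\mathbb EF}\le\exp(C\sum_tc_t^2)$ [16]. Sums of translates of a function of finitely many values obey the central limit theorem.

## III. Uncertainty Description

### A. Packet Drops without Time-Stamps

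Let $\zeta_i[t]$, $t\ge1$, be Bernoulli variables with unknown means $q_i\in(0,1)$, independent of each other and of $y$. The packet $y_i[t]$ is delivered if $\zeta_i[t]=1$. Let $a_i(t)$ count the deliveries up to time $t$, and let $\tau_i(n)$ be the time of the $n$th, with $\tau_i(0)=0$. The corrupt data-stream is
$$u_i[n]=y_i[\tau_i(n)].\tag{2}$$
The observer receives only $T$ and the *record* $R_T=(u_i[1],\dots,u_i[a_i(T)])_{i\in V}$.

Each $u_i$ is a function of a stationary finite Markov chain with a positive transition matrix. Thus F1–F3 hold for each $u_i$ separately. Jointly, however, the received streams are not stationary in general. Windows of fixed length read at a common index $n$ become independent as $n\to\infty$.

### B. Shift-Invariant Statistics

Label a set of nodes as $S=\{1,\dots,r\}$. For bounded functions $F_i$ of $y_i$, with time translates $F_i[t]$, put
$$\Lambda(F_1,\dots,F_r)=\sum_{t\in\mathbb Z^r,\ t_1=0}\kappa(F_1[t_1],\dots,F_r[t_r]).$$
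This multilinear form does not change when any one argument is translated. For functions as in F2,
$$|\Lambda(F_1,\dots,F_r)|\le C(1+|x|)^{r-1}.\tag{3}$$

A *local function of span $k$* has the form $f_i(n)=f_i(u_i[n],\dots,u_i[n+k])$. Averaging over its $k$ geometric gaps gives
$$\bar f_i[t]=\mathbb E[f_i(n)\mid y,\ \tau_i(n)=t],$$
which does not depend on $n$. For a tuple $f=(f_i)_{i\in S}$, write
$$\kappa_f(t)=\kappa(\bar f_1[t_1],\dots,\bar f_r[t_r]),\qquad\Lambda(f)=\Lambda(\bar f_1,\dots,\bar f_r).$$
Enlarge $\rho$ so that $\rho>1-q_i$ for all $i$. If $|f_i|\le1$, averaging F2 over the gaps gives
$$|\kappa_f(t)|\le C^{k+1}\rho^{\operatorname{diam}t}.\tag{4}$$

The *profile* of an index interval $I_i$ is
$$\varphi_i(t)=P(t\in\tau_i(I_i))=q_i\,P\big(1+\mathrm{Bin}(t-1,q_i)\in I_i\big),$$
with $\varphi_i(t)=0$ for $t\le0$. It sums to $|I_i|$. Given $y$, the received streams are independent, and $\sum_{n\in I_i}f_i(n)$ has conditional mean $\sum_t\varphi_i(t)\bar f_i[t]$. Therefore
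$$\kappa\Big(\sum_{n\in I_i}f_i(n):i\in S\Big)=\sum_{t\in\mathbb Z^r}\kappa_f(t)\prod_i\varphi_i(t_i).\tag{5}$$

**Lemma 2.** *Fix $\beta>1$ and let $v^2/\beta\le t_0\le\beta v^2$. Suppose each $I_i$ has at least $v/\beta$ elements and lies within $\beta v$ of $q_it_0$. Put $\Omega=\sum_t\prod_i\varphi_i(t)$. Then, for large $v$ and every $d\in\mathbb Z^r$ with $d_1=0$,*
$$\Omega\ge cv,\qquad\Big|\sum_t\prod_i\varphi_i(t+d_i)-\Omega\Big|\le C|d|.$$
*The constants depend only on $\beta$ and $q$.*

*Proof.* The Berry–Esseen theorem gives $\varphi_i(t)\ge c$ for $|t-t_0|\le v$, proving the first bound. The increment $\varphi_i(t+1)-\varphi_i(t)$ is $q_i^2$ times a difference of two binomial point probabilities. These vanish unless $t\ge cv^2$, so the increment is $O(1/v)$. Since $\varphi_i\le1$ and $\sum_t\varphi_1(t)=O(v)$, the second bound follows. ∎

## IV. Structure Identification

### A. The Unavoidable Ambiguity

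**Definition 3 (Re-timing).** A network $y'$ is a *re-timing* of $y$ if it has the law of $(y_i[\,\cdot+s_i])_{i\in V}$ for some integers $s_i$.

A re-timing must itself satisfy (1), which excludes many shifts.

**Example 1.** Let $y_1$ consist of independent fair signs, and let $y_2[t]=e[t]y_1[t-1]$ with independent biased signs $e[t]$. Delaying $y_1$ by two steps gives $y_1'[t]=e[t-1]y_2[t-1]$. This re-timing reverses the edge.

**Proposition 1.** *If $y'$ is a re-timing of $y$ and the rates are the same, the total variation distance between their records is at most $1-\prod_i(1-q_i)^{2|s_i|}$ for all $T$.*

*Proof.* Couple the models by shifting both $y_i$ and $\zeta_i$, extended to all times, by $s_i$. The records agree whenever all packets in the symmetric difference of $[1,T]$ and $[1+s_i,T+s_i]$ are dropped. ∎

### B. Main Result: Inferring the Network without a Clock

The next theorem shows that nothing else is lost.

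**Theorem 1.** *There is an estimator, depending only on $T$ and $R_T$, that returns a network and has the following property. For every linked network $y$, every $q\in(0,1)^N$ and every $\eta>0$, w.o.p. some re-timing of $y$ has exactly the returned graph and has kernels within $\eta$ of the returned kernels.*

*Two linked networks with the same rates can be distinguished with error tending to zero if and only if they are not re-timings of each other. Both statements apply to all networks with at most two parents per node.*

The proof is completed in Section V-B. Under conditions of the kind used in [1], the graph has no ambiguity at all.

**Assumption 1.**

C1) If $i$ has a child, the DBN contains the arc $y_i[t-1]\to y_i[t]$.

C2) The DBN is faithful: variables that are d-connected given a finite set are dependent given that set.

**Theorem 2.** *Under Assumption 1, for every $q\in(0,1)^N$, the estimator returns exactly $G$ w.o.p. For any fixed set of DBN arcs satisfying C1, the same holds for Lebesgue-almost all kernels with those arguments.*

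*Proof.* Take an arc of lag $l$ from $i$ to $j\ne i$, and $d\ge0$. By C1 there is a chain
$$y_i[0]\to y_i[1]\to\dots\to y_i[d]\to y_j[d+l].$$
We use only this consequence of C2:

$(*)$ The endpoints are dependent given any finite set of variables off the chain.

In particular $\{i,j\}$ is coupled, so the network is linked.

In a re-timing, $y_i[t]$ occurs at the new time $t-s_i$, and the arc has new lag $l+s_i-s_j$. Suppose this equals $-d\le0$. The endpoints of the chain are then simultaneous, and no variable on the chain is earlier than they are. By (1) for the re-timed network, they are independent given a finite stretch of the new past. This contradicts $(*)$. Thus all new lags are positive.

Generate $y$ recursively by applying the inverse distribution functions of the kernels to independent uniform noises. By positivity, a long enough run of small noise values fixes the state whatever the past. So any such recursion with positive lags almost surely has a unique two-sided solution, which is a function of the past noise. The shifted process solves the recursion with the new lags. It therefore has the same kernels at new lags, and the same graph. Theorem 1 now gives the first claim.

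Stationary probabilities are rational functions of the kernels. Hence each of the countably many instances of $(*)$ holds almost everywhere if it holds at one point. Let $Q$ be a positive invertible stochastic matrix. Let $y_i$ be the chain with transition matrix $Q$, draw $y_j[t]$ from $Q(y_i[t-l],\cdot)$, and make all other nodes independent noise. Given any finite set of variables off the chain, the joint law of the endpoints is a product of copies of $Q$ and positive diagonal matrices. It is invertible, so $(*)$ holds. ∎

### C. The Statistics $\Lambda$ Determine the Network

**Lemma 3.** *Let $S$ be coupled in $y$. Then $\Lambda(f)\ne0$ for some local $f$. Suppose another network $y'$ with the same rates has $\Lambda'(f)=\Lambda(f)$ for all local $f$ on $S$. Then $y_S$ has the law of $(y'_i[\,\cdot+t_i])_{i\in S}$ for some $t$.*

*Proof.* *Undoing the drops.* Let $\Delta$ be $\Lambda$ or $\Lambda-\Lambda'$, and suppose $\Delta(f)=0$ for all local $f$. Fix words $z_i$ of length $k+1$. For an array $g=(g_{il})$ of positive integers, evaluate $\Delta$ on the indicators that $y_i$ spells $z_i$ at times $0,g_{i1},g_{i1}+g_{i2},\dots$, and call the result $\Delta_g$. The corresponding indicators for $u_i$, with index gaps $h$, give
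$$0=\sum_g\Delta_g\prod_{i,l}P(\tau_i(h_{il})=g_{il}).$$
Multiply by $\prod x_{il}^{h_{il}}$, with $x_{il}\in(0,1)$, and sum over $h$:
$$0=\sum_g\Delta_g\prod_{i,l}q_ix_{il}(1-q_i+q_ix_{il})^{g_{il}-1}.$$
By (3), $\Delta_g$ grows at most polynomially. So the power series with coefficients $\Delta_g$ converges in the unit polydisc, and it vanishes on a real open box. All its coefficients are zero. Taking $g\equiv1$ shows that $\Delta$ vanishes on all functions of finite windows of the ideal streams.

*Isolating one shift.* Let $P$ be the law of $y_S$. For $t_1=0$, let $P_t$ be its law after stream $i$ is shifted by $t_i$. Let $P_t^\pi$ be the product of the marginals of $P_t$ on the blocks of a partition $\pi$. By linearity, $\Lambda$ extends to functions $F$ of $y_S[1],\dots,y_S[n]$:
$$\Lambda(F)=\sum_t\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,P_t^\pi(F).\tag{6}$$

The laws that split into two independent parts form a weakly closed set, which does not contain $P$. This set contains every $P_t^\pi$ with $|\pi|>1$. By F1, it also contains every limit point of $P_t$ as $|t|\to\infty$. The same is true for $y'$. Hence
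$$\nu=\#\{t:P_t=P\}\ge1\quad\text{and}\quad\nu'=\#\{t:P'_t=P\}$$
are finite. Moreover, there are $k$ and $\delta>0$ such that every law in these families, other than $P$, differs from $P$ by more than $2\delta$ on some block of length $k$.

Let $F_n$ indicate that all empirical $k$-block frequencies in $[1,n]$ are within $\delta$ of their $P$-probabilities. Apply F3 to $|\pi|$ independent copies of the network. It shows, uniformly in $t$, that $P_t^\pi(F_n)$ is within $Ce^{-cn}$ of $\mathbf 1\{P_t^\pi=P\}$.

Only polynomially many $t$ have $\operatorname{diam}t\le n^2$. By F2, the others contribute at most
$$C|\mathcal A|^{rn}\sum_{\operatorname{diam}t>n^2}\rho^{\operatorname{diam}t-rn}\to0$$
to (6). Thus $\Lambda(F_n)\to\nu$, and likewise $\Lambda'(F_n)\to\nu'$. So $\Lambda\ne0$, and $\Lambda=\Lambda'$ forces $\nu'\ge1$. ∎

### D. Synchronization without a Model

To estimate $\Lambda$ on a large set, we first need an approximate alignment.

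Put $\hat q_i=a_i(T)/T$. W.o.p., $|\hat q_i-q_i|\le T^{-1/3}$ for all $i$. We analyze the procedure with $\hat q$ replaced by any fixed vector this close to $q$. All bounds will be uniform in that vector. A union bound over the $(T+1)^N$ possible values then covers the random $\hat q$. We also treat the streams as infinite for now.

Set
$$w=\lceil\log\log\log T\rceil,\qquad M=\lceil\log^2T\rceil,\qquad D_0=\lceil\log^3T\rceil,$$
$$\lambda=2/\min_i\hat q_i,\qquad p_i=\lambda\hat q_iw,\qquad L_i=\lceil3p_iw\rceil.$$

**Definition 4 (Warp).** Let $|S|\in\{2,3\}$. A *warp* from $n\in\mathbb Z_{\ge0}^S$ is a sequence with $n(0)=n$ and
$$n_i(\alpha+1)=n_i(\alpha)+L_i+w\,\xi_i(\alpha),\qquad0\le\alpha<M,$$
where the $\xi_i(\alpha)$ are nonnegative integers and $n_i(M)\le n_i+D_0$. It selects $Mw$ tuples of blocks,
$$U_i(\alpha,b)=\big(u_i[n_i(\alpha)+\lfloor bp_i\rfloor+l]\big)_{l=1}^w,\qquad0\le\alpha<M,\quad w<b\le2w.$$

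**Definition 5 (Match).** Let $\hat I_j$ be the mutual information between $U_j$ and $U_{S\setminus j}$ under the empirical law of these tuples. The vector $n$ is a *match* for $S$ if some warp from $n$ satisfies
$$Mw\,\hat I_j\ge|\xi|+5M\quad\text{for every }j\in S.\tag{7}$$

The clocks drift by one block length in about $w$ blocks. Following them therefore costs order $1/w$ nats per block. The next lemma shows that two or three coupled streams share more information than this. For $d\in[0,w)^S$, let $\pi_{d,b}$ be the law of the blocks $(u_i[d_i+\lfloor bp_i\rfloor+l])_{l=1}^w$, $i\in S$.

**Lemma 4.** *Let $S$ be coupled, with $|S|\in\{2,3\}$, and let $j\in S$. Then $w\,I_\pi(U_j;U_{S\setminus j})\to\infty$ as $T\to\infty$, uniformly over all mixtures $\pi$ of the laws $\pi_{d,b}$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *For every network, the following hold w.o.p. for all $S$ of size two or three.*

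*(a) If $S$ is not coupled, no $n\in[0,T]^S$ is a match.*

*(b) Every match $n\in[0,T]^S$ has $|\tau_i(n_i)-\tau_j(n_j)|\le3\log^5T$ for all $i,j\in S$.*

*(c) If $S$ is coupled, then $a_S(t)$ is a match for every $0\le t\le T$.*

*Proof.* *False matches.* Fix $n$, a warp and $j$. Let $E$ be the event that the inequality in (7) holds for $j$. First suppose $u_j$ is independent of $u_{S\setminus j}$.

The selected blocks of $u_j$ are at least $w$ indices apart. By F1, their law is at most $(1+C\rho^w)^{Mw}\le2^M$ times an i.i.d. law. Under an i.i.d. law, given the other blocks, each joint type has probability at most $e^{-Mw\hat I_j}$ [14]. There are at most $(Mw+1)^{|\mathcal A|^{3w}}=e^{o(M)}$ types. Hence
$$P(E)\le2^Me^{o(M)}e^{-|\xi|-5M}.$$
Since $\sum_\xi e^{-|\xi|}\le(1-e^{-1})^{-3M}$, the sum over all warps is at most $e^{-2M}$. The further sum over $n$ is negligible. If $S$ is not coupled and $|S|\le3$, some stream is independent of the others. This proves (a).

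For general $S$, let $W_i=[\tau_i(n_i),\tau_i(n_i+D_0)]$. Condition on a value of $\zeta$ for which $W_j$ meets no other $W_i$. Apply F1 at both ends of $W_j$. The joint law of the blocks is then at most $C$ times the product of the conditional laws for $j$ and for $S\setminus j$. These factors depend only on $\zeta_j$ and $\zeta_{S\setminus j}$, respectively. Averaging over $\zeta$, the probability that $E$ holds and $W_j$ is isolated is at most $C$ times the preceding bound.

So w.o.p. no match has an isolated interval. With at most three intervals, their union is then connected. W.o.p. all relevant gaps between deliveries are at most $\log^2T$, and (b) follows.

*True matches.* Let $\mathcal F_t$ be generated by $(y,\zeta)$ up to time $t$. Start with $\sigma_0=t$ and $n(0)=a_S(t)$. Define the stopping times
$$\sigma_{\alpha+1}=\max_{i\in S}\tau_i(n_i(\alpha)+L_i).$$
Choose $\xi_i(\alpha)\ge0$ so that $0\le n_i(\alpha+1)-a_i(\sigma_{\alpha+1})<w$.

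After $\sigma_\alpha$, stream $i$ must deliver $q_it^*+O(w)$ packets, where $t^*=3\lambda w^2$. Let $x$ exceed a suitable constant. By Hoeffding's inequality, except with conditional probability $Ce^{-cx}$, each stream delivers $q_i(t^*+xw)\pm q_ixw/2$ packets in the next $t^*+xw$ steps. In that case $\xi_i(\alpha)\le2x$. These exponential tails give $|\xi|\le AM$ w.o.p., with $A$ independent of $T$. In particular, $n_i(M)\le n_i+D_0$.

The blocks of segment $\alpha$ are sampled at least $w^2$ steps after $\sigma_\alpha$. By F1, the law of each tuple given $\mathcal F_{\sigma_\alpha}$ is within $C\rho^{w^2}$ of some $\pi_{d,b}$ in total variation. The tuples are $\mathcal F_{\sigma_{\alpha+1}}$-measurable.

Apply Azuma's inequality over the $M$ segments to the frequency of each tuple value, with deviation $e^{-w}|\mathcal A|^{-3w}$. W.o.p. the empirical law is within $Ce^{-w}$ of a mixture $\pi$. Continuity of entropy gives
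$$\hat I_j\ge I_\pi(U_j;U_{S\setminus j})-O(we^{-w}).$$
By Lemma 4, $w\hat I_j\ge A+5$ for large $T$, which implies (7). A union bound over $t$ proves (c). ∎

## V. Estimation of the Network

### A. Estimation of $\Lambda$

Let $y$ be linked. Declare a pair or triple coupled if $0$ is a match for it. By Theorem 3, these declarations are correct w.o.p. By Lemma 1 and Definition 2, merging the intersecting sets then gives the components. Fix one component, labeled $S=\{1,\dots,r\}$.

Call $n\in[0,T]^S$ an *anchor* if its restriction to every coupled pair and triple in $S$ is a match. Put $D=\lceil\log^6T\rceil$ and $\ell=\lceil\log^7T\rceil$. For $1\le b\le\sqrt T$, let $n^b$ be the lexicographically first anchor with $n_1=b\ell^2$.

By Theorem 3, w.o.p. these anchors exist, and every anchor has $|\tau_i(n_i)-\tau_1(n_1)|\le D$. The anchors with $n_1=b\ell^2$ thus involve only indices $o(T)$. Searching within the record therefore gives the same result as searching the infinite streams.

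Let $f_i$ be indicators of words of length at most $w$. Define
$$I_i=\mathbb Z\cap[(2r-i)\hat q_i\ell,\ (2r+i)\hat q_i\ell],\qquad B_i^b=\sum_{n\in I_i}f_i(n_i^b+n).$$
In true time these windows are nested with wide margins, which removes the effect of the remaining alignment error. With $\hat\kappa$ the cumulant of the empirical law over $b$, put
$$\hat\Lambda(f)=\frac{\hat\kappa(B_1,\dots,B_r)}{|I_1|\,\hat q_2\cdots\hat q_r}.$$

**Theorem 4.** *W.o.p., $|\hat\Lambda(f)-\Lambda(f)|\le T^{-1/6}$ for all such $f$.*

*Proof.* Let $\sigma_b=\tau_1(b\ell^2)+2D$. For the analysis, restrict the choice of $n^b$ to anchors with
$$a_i(\sigma_b)-3D\le n_i\le a_i(\sigma_b)-D_0\quad\text{for all }i,$$
and use $a_S(\sigma_b)$ if there is none. W.o.p. this changes no $n^b$. It makes $n^b$ measurable with respect to $\mathcal F_{\sigma_b}$.

The sums $B_i^b$ use samples at least $c\ell$ steps after $\sigma_b$. By F1, their law given $\mathcal F_{\sigma_b}$ is negligibly far from the unconditional law of
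$$\Big(\sum_{n\in I_i-d_i}f_i(n)\Big)_{i\in S},\qquad d_i=a_i(\sigma_b)-n_i^b\in[0,3D].$$

Take $S'\subset S$ with least element $i$. By Hoeffding's inequality, the profile of $I_i-d_i$ has negligible mass outside $|t-2r\ell|\le(i+\frac13)\ell$. For $j>i$, the profile of $I_j-d_j$ is negligibly far from $q_j$ on $|t-2r\ell|\le(i+\frac23)\ell$. By (4) and (5), the cumulant of the sums in $S'$ is
$$|I_i|\,\Lambda(f_{S'})\prod_{j\in S'\setminus i}q_j\tag{8}$$
up to a negligible error. This does not depend on $d$. Hence the conditional mean of each $\prod_{i\in S'}B_i^b$ is negligibly far from the deterministic moment determined by the cumulants (8).

Set $B^b=0$ if it uses a sample after $\sigma_{b+1}\ge\sigma_b+\ell^2$. This event has negligible conditional probability. The products are now adapted and bounded by a power of $\log T$. By Azuma's inequality, w.o.p. all their empirical means are within $T^{-1/5}$ of those moments. The cumulant is a polynomial in the moments, so (8) with $S'=S$ gives the claim. ∎

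### B. Fitting the Model

*Proof of Theorem 1.* Consider an order $m$, a directed graph on $S$, and a number $\gamma\in\{\frac12,\frac13,\dots\}$. Form the class of networks on $S$ with that order and graph such that:

- all kernel entries are at least $\gamma$;
- for each edge $i\to j$, some change in the past of $y_i$ alone changes an entry of $K_j$ by at least $\gamma$.

These classes are compact and cover all networks on $S$. List them as $\Theta_1,\Theta_2,\dots$.

Let $\Lambda_{\theta,q}$ denote the statistics of the network $\theta$ at rates $q$. Say that $\theta$ *fits* if
$$|\Lambda_{\theta,\hat q}(f)-\hat\Lambda(f)|\le1/w$$
for all $f$ in Theorem 4. Return a fitting network from the first of $\Theta_1,\dots,\Theta_T$ that contains one. Take the product over the components. If any step fails, return an arbitrary network.

The constants in F1 and F2 are uniform on each class. So $\Lambda_{\theta,q}(f)$ is continuous in $(\theta,q)$ there. Differentiating the geometric weights and using (3) bounds its derivative in $q$ by $Cw^r$. By Theorem 4, the true network fits w.o.p. Only the finitely many classes up to the first one containing it can therefore be selected.

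In each of these classes, consider the networks at distance at least $\eta$ from every re-timing of $y_S$ in that class. This set is compact, and it is the whole class if the class contains no re-timing. By Lemma 3, each of its points has $\Lambda_{\theta,q}(f)\ne\Lambda(f)$ for some tuple of word indicators. By compactness, finitely many tuples give a uniform positive discrepancy. So w.o.p. no point of this set fits. All networks in a class have the same graph, which proves the first statement.

If two linked networks are not re-timings of each other, then either their components differ or, by Lemma 3, some $\Lambda(f)$ differs. Both are estimated consistently. Proposition 1 gives the converse, and Lemma 1 gives the last statement. ∎

### C. Required Record Length

The *parity network* has $k$ parents $y_1,\dots,y_k$, each a sequence of independent fair signs, and one child
$$y_{k+1}[t]=e[t]\,y_1[t-1]\cdots y_k[t-1].$$
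The $e[t]$ are independent signs with mean $\varepsilon\in(0,1)$. Let all rates equal $q$. Let $\mathrm{TV}$ be the total variation distance between its record and that of the edgeless network with $\varepsilon=0$. Put
$$\Gamma_k(T)=\sum_{t=1}^Tt^{-k/2}.$$

**Theorem 5.** *Fix $k$, $q\in(0,1)$ and $\eta>0$. There are $c,C>0$, independent of $\varepsilon$ and $T$, such that:*

*(a) if $\varepsilon^2\Gamma_k(T)\le c$, then $\mathrm{TV}\le\eta$;*

*(b) if $k\le2$ and $\varepsilon^2\Gamma_k(T)\ge C$, then $\mathrm{TV}\ge1-\eta$.*

*Moreover, for every $k$ and $\varepsilon$, $\mathrm{TV}\to1$ as $T\to\infty$ if $q$ is close enough to one.*

*Proof.* See Appendix B. ∎

For small $\varepsilon$, the record lengths needed for detection are as follows.

| Parents | With time-stamps | Without time-stamps |
|---|---|---|
| 1 | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| 2 | $\Theta(\varepsilon^{-2})$ | $\exp\Theta(\varepsilon^{-2})$ |
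| 3 or more | $\Theta(\varepsilon^{-2})$ | No length suffices |

**Corollary 1.** *At any drop rate $1-q\in(0,1)$, no estimator has the property in Theorem 1 for all networks with at most three parents per node.*

*Proof.* Every re-timing of the parity network has an edge, and no re-timing of the edgeless network has one. Since $\Gamma_3$ is bounded, Theorem 5(a) applies for all $T$ when $\varepsilon$ is small. ∎

## VI. Conclusion

A common clock is not necessary for identifying causal structure. With at most two parents per node, unmarked packet drops conceal only constant time shifts. For generic networks with self-memory, the directed graph is recovered exactly for any number of parents. With three parents, an arbitrarily small drop rate can hide a weak interaction permanently.

### Future Work

The estimator establishes identifiability for fixed $N$, and its slowly growing parameters are not meant for practical use. Theorem 5 shows that some networks force very long records, but efficient methods may exist when adjacent nodes are pairwise dependent. Unknown measurement noise or filtering on top of the drops is not covered here.

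## Appendix A: Proof for Lemma 4

By Lemma 3, choose local functions $f_i$ of span $k$ with $\Lambda_0=\Lambda(f)\ne0$. Centering them does not change $\Lambda_0$, so assume they have mean zero. Under every mixture $\pi$, each single block $U_i$ has its stationary law $\pi_i$. We use the variational bound
$$I_\pi(U_j;U_{S\setminus j})\ge\mathbb E_\pi Y-\mathbb E_\pi\log\int e^{Y(x,U_{S\setminus j})}\,\pi_j(dx).\tag{9}$$

*Two streams.* Let $B_i$ be the sum of $f_i$ over the first $w-k$ positions of $U_i$. Apply Lemma 2 with $v=w$ and $t_0=\lambda wb$. Together with (4) and (5), it gives $\Lambda_0\mathbb E_\pi B_1B_2\ge c\Lambda_0^2w-O(1)$. Take $Y=\theta\Lambda_0B_1B_2/w$. By F3, the last term of (9) is at most $C\theta^2$. A small fixed $\theta>0$ gives $I_\pi\ge c$, which suffices.

For three streams, the same choice yields only $I_\pi\ge c/w$. We amplify it as follows. Let $J_i^v=\mathbb Z\cap(q_iv^2,q_i(v+1)^2]$, and let $h_i^v(n)$ be the centered version of
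$$v^{-1/2}f_i(n)\sum_{s\in J_i^v}f_i(n+k+s).$$

*The functions $h_i^v$ have uniformly bounded covariance.* Write $X_n=f_i(n)$, extended stationarily to all integers, with autocovariance $\gamma$. The long-run covariance of $X_nX_{n+s}$ and $X_nX_{n+s'}$ is
$$\sum_n\big[\gamma(n)\gamma(n+s'-s)+\gamma(n+s')\gamma(n-s)+\kappa(X_0,X_s,X_n,X_{n+s'})\big].$$
By F2, the absolute row sums of this symmetric matrix are bounded, so it has bounded operator norm. The sets $J_i^v$ are disjoint and have at most $4v$ elements. Hence every finite long-run covariance matrix of $(h_i^v)_v$ has norm at most a single constant $C_0$.

*Their signal is not square summable.* Put $\Lambda_v=\Lambda(h_1^v,h_2^v,h_3^v)$. We claim that
$$\Lambda_v\ge cv^{-1/2}\quad\text{for }v\ge v_0.\tag{10}$$

Define $\check f_i$ like $\bar f_i$, but with time measured from the last sample of the window. For each gap pattern this is a translation, so $\Lambda(\check f)=\Lambda_0$. Similarly, measure time in $h_i^v(n)$ from sample $n+k$. Gaps in disjoint index ranges are independent. With $\varphi_i$ the profile of $J_i^v$, we obtain
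$$v^{3/2}\Lambda_v=\sum_{x\in\mathbb Z^3}\prod_i\varphi_i(x_i)\sum_{t:\,t_1=0}\kappa\big(\check f_i[t_i]\,\bar f_i[t_i+x_i]:i=1,2,3\big).$$

Label the two factors of stream $i$ by $i$ and $i'$. By the product formula [17], this cumulant is a sum over the partitions of the six factors that connect the three products. Each term is the product of the cumulants of its blocks. Singletons vanish. As in (4), each term is $O(\rho^{\mathcal D})$, where $\mathcal D$ is the sum of the time diameters of the blocks.

For the partition $\{1,2,3\}\{1',2',3'\}$, substitute $t_i+x_i=x_1+d_i$. Its contribution is
$$\sum_{t,d:\ t_1=d_1=0}\kappa(\check f_1[t_1],\check f_2[t_2],\check f_3[t_3])\,\kappa_f(d)\sum_{x_1}\prod_i\varphi_i(x_1+d_i-t_i).$$
By Lemma 2, this equals $\Lambda_0^2\Omega+O(1)$, with $\Omega\ge cv$.

For any other partition, connectedness gives $\sum_t\rho^{\mathcal D/2}\le C$ uniformly in $x$. The profiles have exponentially small mass outside $[0.9v^2,1.1v^2]$, so assume all $x_i$ lie in that interval. There are three cases.

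- A block contains both $i$ and $i'$. Then $\mathcal D\ge x_i$.
- There are two triples, one containing $i,j'$ and the other $i',j$. Then $\mathcal D\ge x_i+x_j$.
- Three pairs join the streams in a triangle. Then $\mathcal D\ge\min|x_1\pm x_2\pm x_3|\ge0.7v^2$.

All these contributions tend to zero, proving (10).

*Three streams.* Fix $v_1$ and put $H=\sum_{v=v_0}^{v_1}\Lambda_v^2$. Let $k'$ be a common span of these $h_i^v$. Let $B_i^v$ be the sum of $h_i^v$ over the first $w-k'$ positions of $U_i$. Take
$$Y=\theta w^{-2}\sum_{v=v_0}^{v_1}\Lambda_vB_1^vB_2^vB_3^v.$$
Below, $O(\cdot)$ may depend on $v_1$, but $c$ does not. The third cumulant of centered variables is their third mixed moment. So (5) and Lemma 2 give
$$\mathbb E_\pi Y\ge c\theta H/w-O(w^{-2}).$$

Write $Y=\sum_vA_vB_j^v$, where the vector $A$ depends on the other two blocks. Put $s=\sqrt w\,\|A\|_2$. For fixed $A$ and large $w$, the variance of $Y$ under $\pi_j$ is at most $2C_0s^2$. By F3, $Y$ is sub-Gaussian with parameter $O(s)$. Using Taylor's formula when $s\le1$ and the sub-Gaussian bound when $s>1$, we get
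$$\log\int e^Yd\pi_j\le C_0s^2+O(s^3).$$

By F3, for large $w$ we have $\mathbb E(B_i^v)^4\le4C_0^2w^2$ and $\mathbb E(B_i^v)^6=O(w^3)$. The Cauchy–Schwarz inequality then gives
$$\mathbb E_\pi s^2\le4C_0^2\theta^2H/w,\qquad\mathbb E_\pi s^3=O(w^{-3/2}).$$
With $\theta=c/(8C_0^3)$, inequality (9) yields
$$w\,I_\pi\ge\frac{c^2H}{16C_0^3}-O(w^{-1/2}).$$
By (10), $H\to\infty$ as $v_1\to\infty$. ∎

## Appendix B: Proof for Theorem 5

Here constants depend only on $k,q,\eta$. Let $r=k+1$, $\chi_n=\prod_iu_i[n_i]$, and $\mathbf a(t)=(a_1(t),\dots,a_k(t),a_r(t+1))$. Let $\Pi$ be the set of points $\mathbf a(t)$ for which $y_1[t],\dots,y_k[t]$ and $y_r[t+1]$ are all delivered. These points increase strictly in every coordinate. Given $\zeta$, the likelihood ratio of the record is $\prod_{n\in\Pi}(1+\varepsilon\chi_n)$, with $\Pi$ restricted to $t<T$.

*Part (a).* For bounded $T$, use $\mathrm{TV}\le T\varepsilon$. Otherwise condition on the lengths $m_i=a_i(T)$, whose law does not depend on $\varepsilon$. At a cost of $\eta/2$, assume $|m_i-qT|\le C\sqrt T$.

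A subset of an increasing chain is determined by its coordinate projections. Expanding the likelihood ratio therefore shows that its second moment under $\varepsilon=0$ is
$$\mathbb E(1+\varepsilon^2)^{|\Pi\cap\Pi'|},$$
where $\Pi,\Pi'$ are independent given the lengths.

Let $X_1$ count the common points with $n_1\le(m_1+1)/2$, and let $X_2$ count the rest. By Cauchy–Schwarz, it suffices to bound $\mathbb E(1+3\varepsilon^2)^{X_l}$ for $l=1,2$. We treat $X_1$. The argument for $X_2$ is the same, counting from the end of the record.

By the local limit theorem, the conditional law of the drops up to time $3T/4+1$ has density at most $C$ relative to their unconditional law. Except with probability $Ce^{-cT}$, $X_1$ is at most the number $X^*$ of common points produced by times up to $3T/4$.

For unconditioned walks with any starting points, the expected number of common points is at most $C\Gamma_k(T)$. Indeed, fix a time $t$ in the first walk. At most one point of $\Pi'$ has the same first coordinate, and each of the other $k$ coordinates agrees with probability at most $C/\sqrt t$. The Markov property now gives $\mathbb E\binom{X^*}{j}\le(C\Gamma_k(T))^j$. Thus, when $\varepsilon^2\Gamma_k(T)$ is small,
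$$\mathbb E(1+3\varepsilon^2)^{X_1}-1\le C\sum_{j\ge1}\big(C\varepsilon^2\Gamma_k(T)\big)^j+Ce^{-cT}(e^{3\varepsilon^2T}-1)\le C'\varepsilon^2\Gamma_k(T).$$
This bounds the conditional chi-square divergence and proves (a).

*Part (b).* Let $Q_v=(\mathbb Z\cap(qv^2,q(v+1)^2])^r$. Let $v$ range from $\max(\lceil\varepsilon^{-2}\rceil,v_0)$ to $\lfloor\sqrt T/2\rfloor$, where $v_0$ is a large constant. Put
$$Z=\sum_vv^{-2}\sum_{n\in Q_v}\chi_n,\qquad h=\sum_vv^{-1},\qquad s=\sum_vv^{r-4}.$$
We may use infinite streams, since $Z$ is computable from the record except with probability $Ce^{-cT}$. For the edgeless network, $\mathbb EZ=0$ and $\operatorname{Var}Z\le Cs$.

For the parity network, let $O_v=|\Pi\cap Q_v|\le Cv$. Then $\mathbb E[Z\mid\zeta]=\varepsilon\sum_vv^{-2}O_v$, and Lemma 2 gives $\mathbb EZ\ge c\varepsilon h$.

Given $\zeta$, distinct $\chi_n,\chi_{n'}$ can be correlated only if their $2r$ symbols form two points of $\Pi$ other than $n,n'$. By monotonicity, $n$ and $n'$ must then lie in the same $Q_v$. There are at most $2^rO_v^2$ such pairs, so $\operatorname{Var}(Z\mid\zeta)\le Cs$.

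Next let $v<v'$, $n_0=\lfloor q(v+1)^2\rfloor$ and $\sigma=\tau_1(n_0)$. The walk $\mathbf a$ up to time $\sigma$ determines $O_v$. The later points of $\Pi$ are $\mathbf a(\sigma)+\tilde\Pi$, with $\tilde\Pi$ independent of that past. Replacing $\mathbf a(\sigma)$ by $(n_0,\dots,n_0)$ changes $O_{v'}$ by at most $\sum_i|\mathbf a_i(\sigma)-n_0|$. By Wald's second identity, this has mean $O(v)$. Hence $\operatorname{Cov}(O_v,O_{v'})\le Cv^2$, a bound that also holds for $v=v'$. Summing gives $\operatorname{Var}\mathbb E[Z\mid\zeta]\le C\varepsilon^2h$.

By Chebyshev's inequality, thresholding $Z$ has error at most
$$C\Big(\frac{s}{\varepsilon^2h^2}+\frac1h\Big).$$
For $k=1$, we have $s\le2\varepsilon^2$ and $h\ge\log(\varepsilon^2\sqrt T)-C$. For $k=2$, we have $s=h$ and $\varepsilon^2h\ge\frac12\varepsilon^2\log T-C$. In both cases the error is small when $\varepsilon^2\Gamma_k(T)$ is large.

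*Rare drops.* Let $L=\lceil8(r+1)\varepsilon^{-2}\log T\rceil$. Declare an interaction if
$$\sum_{l=1}^L\chi_{n+(l,\dots,l)}\ge\varepsilon L/2$$
for some $n$. The false alarm probability is at most $T^re^{-\varepsilon^2L/8}\le1/T$. For $q$ close to one, $q^{rL}\ge T^{-1/2}$ for large $T$. With probability tending to one, one of the $\lfloor(T-1)/L\rfloor$ disjoint runs of $L$ parity groups is then delivered in full. The first such run passes the test with probability tending to one, by the law of large numbers. ∎
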